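# A Short Proof That Amortized Rejection Sampling Has Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized rejection sampling (Naderiparizi et al., 2022) assigns importance weights to probabilistic programs that contain rejection loops. Its main guarantee is that these weights have finite variance whenever the ideal, uncomputable weights do. We prove this by taking the expectation of one pointwise inequality. The model's acceptance probability cancels, so we need only one of the two lower bounds originally assumed, and we obtain an asymptotically sharp constant. The argument also gives a necessary and sufficient condition for finite variance. We include short proofs of the two companion theorems, on unbiasedness and on the infinite variance of naive weights.

## 1 INTRODUCTION

A model written in a universal probabilistic programming language may draw a variable repeatedly until it passes a test. Such a loop is easy to simulate but awkward for importance sampling. The density of its output involves an unknown acceptance probability, while the density of its full trace has an unbounded number of factors.

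Inference compilation (Le et al., 2017) learns a proposal for each random choice and multiplies the resulting density ratios. Naderiparizi et al. (2022) showed that a rejection loop can give this product infinite variance. Their remedy, amortized rejection sampling (ARS), discards the ratios of the rejected draws and estimates a correction from fresh simulations. They proved that ARS is unbiased and that it preserves finite variance. Lew et al. (2022, Appendix B.8) later derived ARS within a general framework of nested auxiliary-variable samplers, which comes with a recursive variance formula. That derivation needs several layers of auxiliary inference, and the original proof of finite variance is the simplest earlier one we know.

The original proof is elementary, but it has several stages. It bounds the variances of two auxiliary estimators by constants and deduces a bound on the variance of their product. It then combines the law of total variance with the unbiasedness theorem. Along the way it uses uniform lower bounds on the acceptance probabilities of both the model and the proposal.

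In this paper we replace these stages by a direct comparison of squared weights. One auxiliary estimator lies in $[0,1]$, so squaring it can only make it smaller. The other has second moment at most twice its squared mean, however rarely the model accepts. These two facts prove the main theorem (Theorem 4). Figure 1 previews the comparison. Theorems 1, 3 and 4 are numbered as in Naderiparizi et al. (2022), and none of our proofs relies on a result of that paper.

| Weighting | Weight | Second moment given $(x,z)$ |
|---|---|---|
| Collapsed (ideal) | $u\cdot b\cdot \frac1a$ | $u^2\cdot b^2\cdot \frac1{a^2}$ |
| ARS | $u\cdot \frac KN\cdot T$ | at most $u^2\cdot b\cdot \frac2{a^2}$ |

**Figure 1.** Here $a$ and $b$ are the acceptance probabilities of the model and the proposal, and $u$ is the computable part of the weight. ARS estimates $b$ by $K/N$ and $1/a$ by $T$. The entries in the last column differ by the factor $2/b$, in which $a$ does not appear.

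## 2 PROBLEM FORMULATION

The setting and the three weightings below are due to Naderiparizi et al. (2022). The model draws $x\sim p(x)$, draws $z\sim p(z|x)$ until a condition $c(x,z)\in\{0,1\}$ equals $1$, and then observes $y$ with likelihood $p(y|x,z)$. We write $A$ for the event $c=1$.

The observation $y$ is fixed throughout, and all expectations are conditional on it. Statements about conditional expectations hold almost surely. As usual, a weight has finite variance if it is square integrable, and infinite variance otherwise.

**Definition 1 (Naive weighting).** Let $p(x,y,z)=p(x)p(z|x)p(y|x,z)$ be a density whose conditionals all exist. Let $q(x,z|y)$ be a proposal density with $p(x,z|y)\ll q(x,z|y)$. Put

$$
a=p(A|x),\qquad b=q(A|x,y),\qquad u=u(x,z)=\frac{p(x,y,z)}{q(x,z|y)},
$$

and assume $a,b>0$. Draw $x\sim q(x|y)$, and then draw $z^1,z^2,\dots$ independently from $q(z|x,y)$. Let $L$ be the index of the first accepted draw, and set $z=z^L$ and $w^k=p(z^k|x)/q(z^k|x,y)$. The naive weight is

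$$
w_{\mathrm{IC}}=\frac{p(x)}{q(x|y)}\,p(y|x,z)\prod_{k=1}^{L}w^k
=u\prod_{k=1}^{L-1}w^k .
$$

Naderiparizi et al. also assume that, for some $\epsilon>0$,

$$
p(A|x,y)\ge\epsilon\quad\text{and}\quad q(A|x,y)\ge\epsilon\qquad\text{for all }(x,y). \tag{1}
$$

Averaging the first bound over $y$ shows that (1) implies $a,b\ge\epsilon$, so Definition 1 covers their setting. We will say explicitly when any part of (1) is needed.

Their first theorem explains why the naive weight has to be replaced.

**Theorem 1.** *Assume (1), and let*

$$
S(x)=\mathbb E_{z\sim q(z|x,y)}\!\left[\frac{p(z|x)^2}{q(z|x,y)^2}\,\bigl(1-c(x,z)\bigr)\right].
$$

*If $S(x)\ge1$ with positive probability under $x\sim q(x|y)$, then $w_{\mathrm{IC}}$ has infinite variance.*

Appendix A proves this by looking only at the first iteration of the loop. The rest of the paper does not depend on it.

## 3 APPROACH

We begin with the classical formula for the output of a rejection loop (von Neumann, 1951). Summing over the number of rejections shows that, given $x$, the accepted value has density

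$$
\sum_{n\ge0}(1-b)^n\,c(x,z)\,q(z|x,y)=\frac{c(x,z)\,q(z|x,y)}{b}=q(z|x,A,y). \tag{2}
$$

Likewise, the output of the model's loop has density $p(z|x,A)=c(x,z)\,p(z|x)/a$. The ideal weight uses the ratio of these two densities.

**Definition 2 (Collapsed weighting).** In the setting of Definition 1, let

$$
w_{\mathrm C}=\frac{p(x)}{q(x|y)}\,\frac{p(z|x,A)}{q(z|x,A,y)}\,p(y|x,z)=u\,\frac ba .
$$

ARS estimates $b$ by a frequency and $1/a$ by an average of waiting times. One geometric series gives both moments that we need of a waiting time.

**Lemma 2.** *Let $\tau$ be the index of the first success in independent trials with success probability $a>0$. Then $\mathbb E[\tau]=1/a$ and $\mathbb E[\tau^2]\le\mathbb E[\tau(\tau+1)]=2/a^2$.*

*Proof.* There are $\tau$ integers $i\ge0$ with $i<\tau$, and $\tau(\tau+1)/2$ pairs of integers $i,j\ge0$ with $i+j<\tau$. Since $\mathbb P(\tau>n)=(1-a)^n$,

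$$
\mathbb E[\tau]=\sum_{i\ge0}(1-a)^i=\frac1a,\qquad
\mathbb E\!\left[\frac{\tau(\tau+1)}2\right]=\sum_{i,j\ge0}(1-a)^{i+j}=\frac1{a^2}.\qquad\square
$$

**Definition 3 (ARS weighting).** Fix integers $N,M\ge1$. Let $K$ be the number of accepted values among $N$ fresh draws from $q(z|x,y)$. Run the model's loop $M$ times, drawing from $p(z|x)$. Let $T_j$ be the number of draws in run $j$, and put $T=\frac1M\sum_jT_j$. Given $x$, all these draws are independent of one another and of $z^1,z^2,\dots$. The ARS weight is

$$
w_{\mathrm{ARS}}=u\,\frac KN\,T .
$$

Thus, given $(x,z)$, the factor $u$ is constant, $K/N$ has mean $b$ and is independent of $(T_1,\dots,T_M)$, and Lemma 2 applies to each $T_j$.

The next theorem says that the weightings have the same target. The half concerning $w_{\mathrm{IC}}$ uses the support condition

$$
p(z|x)>0\ \Longrightarrow\ q(z|x,y)>0. \tag{3}
$$

Naderiparizi et al. impose (3) in their Appendix A.1, on which their proof of that half rests. Their Appendix B.1 shows that it can fail without (3).

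**Theorem 3.** *For all $N,M\ge1$, we have $\mathbb E[w_{\mathrm{ARS}}\mid x,z]=w_{\mathrm C}$. Under (3), we also have $\mathbb E[w_{\mathrm{IC}}\mid x,z]=w_{\mathrm C}$.*

*Proof.* As in the original paper, independence gives $\mathbb E[w_{\mathrm{ARS}}\mid x,z]=u\cdot b\cdot\frac1a$.

For the second claim, fix $x$. A completed run $(z^1,\dots,z^L)$ has density $\prod_kq(z^k|x,y)$ under the proposal's loop and $\prod_kp(z^k|x)$ under the model's loop. By (3), weighting by $W=\prod_{k\le L}w^k$ turns the first law into the second. So for every measurable $f\ge0$,

$$
\mathbb E[Wf(z)\mid x]=\int f(z)\,\frac{c(x,z)\,p(z|x)}{a}\,dz
=\mathbb E\!\left[\frac ba\,\frac{p(z|x)}{q(z|x,y)}\,f(z)\,\middle|\,x\right],
$$

where the last step uses (2). Hence $\mathbb E[W\mid x,z]=\frac ba\frac{p(z|x)}{q(z|x,y)}$. Multiply by $p(x)p(y|x,z)/q(x|y)$. $\square$

We now prove the main theorem. The proof uses neither Theorem 3 nor condition (3).

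**Theorem 4.** *For all $N,M\ge1$,*

$$
\mathbb E[w_{\mathrm{ARS}}^2\mid x,z]\le\frac2b\,w_{\mathrm C}^2 . \tag{4}
$$

*In particular, if $b\ge\epsilon>0$ for all $x$, as holds under (1), then $\mathbb E[w_{\mathrm{ARS}}^2]\le\frac2\epsilon\,\mathbb E[w_{\mathrm C}^2]$. In that case $w_{\mathrm{ARS}}$ has finite variance whenever $w_{\mathrm C}$ does.*

*Proof.* Since $0\le K/N\le1$, and the square of an average is at most the average of the squares,

$$
w_{\mathrm{ARS}}^2\le u^2\cdot\frac KN\cdot\frac1M\sum_{j=1}^MT_j^2 .
$$

By independence and Lemma 2, the expectation of the right side given $(x,z)$ is at most $u^2\cdot b\cdot 2/a^2=2w_{\mathrm C}^2/b$. This is (4), and averaging over $(x,z)$ gives the rest. $\square$

**Removing the lower bound.** A matching estimate from below identifies exactly when ARS has finite variance, with no $\epsilon$ at all. Let $\gamma(x,z)=p(x)\,p(z|x,A)\,p(y|x,z)$ be the program's unnormalized posterior. With the convention $0/0=0$, put

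$$
V=\iint\frac{\gamma(x,z)^2}{q(x,z|y)}\,dx\,dz .
$$

This is the second moment of the ordinary importance weight $\gamma/q$ for a single draw from $q$, without any loop.

**Corollary 5.** *For all $N,M\ge1$, and without assuming (1),*

$$
\frac VN\le\mathbb E[w_{\mathrm{ARS}}^2]\le2V .
$$

*Hence $w_{\mathrm{ARS}}$ has finite variance if and only if $V<\infty$.*

*Proof.* We have $K^2\ge K$ because $K$ is an integer, and $\mathbb E[T^2\mid x,z]\ge1/a^2$ because $T$ has conditional mean $1/a$. Together with (4), this gives

$$
\frac1N\cdot\frac{u^2b}{a^2}\le\mathbb E[w_{\mathrm{ARS}}^2\mid x,z]\le2\cdot\frac{u^2b}{a^2}.
$$

By (2), the pair $(x,z)$ has density $c\,q(x,z|y)/b$. Also $\gamma=c\,u\,q(x,z|y)/a$ almost everywhere. Therefore

$$
\mathbb E\!\left[\frac{u^2b}{a^2}\right]=\iint \frac{c\,u^2}{a^2}\,q(x,z|y)\,dx\,dz=V.\qquad\square
$$

## 4 EXAMPLES

Two small programs show that Theorem 4 leaves little room for improvement. In both, $y$ takes a single value, so the likelihood is $1$. The variable $z$ is binary and is accepted when $z=1$.

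### 4.1 The constant is sharp

Let $x$ be constant, let $z\sim\mathrm{Bernoulli}(\epsilon)$ under both $p$ and $q$, and take $N=M=1$. Then (1) holds and $u=w_{\mathrm C}=1$. Since $K^2=K$, Lemma 2 gives

$$
\mathbb E[w_{\mathrm{ARS}}^2]=\epsilon\left(\frac2{\epsilon^2}-\frac1\epsilon\right)=\frac{2-\epsilon}{\epsilon}.
$$

Letting $\epsilon\to0$ shows that no smaller constant can replace the $2$ in Theorem 4.

### 4.2 The remaining lower bound cannot be dropped

Let $x$ be uniform on $(0,1)$ under both $p$ and $q$. Let $z\sim\mathrm{Bernoulli}(1/2)$ under $p$ and $z\sim\mathrm{Bernoulli}(x)$ under $q$. Then $a=1/2$, $b=x$ and $u=1/(2x)$, so $w_{\mathrm C}=1$ has variance zero. However, $V=\int_0^1dx/x=\infty$. By Corollary 5, $w_{\mathrm{ARS}}$ has infinite variance for every $N$ and $M$.

## 5 DISCUSSION

Our proof of Theorem 4 keeps two steps from Naderiparizi et al. (2022): conditioning on $(x,z)$, and using the independence of $K$ and $T$. It needs no variance of an average or of a product, no law of total variance, no unbiasedness theorem, and no uniform lower bound on $a$. The saving comes from keeping the factor $1/a^2$, which is already present in $w_{\mathrm C}^2$, instead of bounding it by a constant. The bound improves as well. Following the original estimates as written gives a factor of order $\epsilon^{-4}$, where we obtain $2/\epsilon$.

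The individual tools are classical. Lemma 2 is the textbook tail-sum calculation. The second half of Theorem 3 is the likelihood-ratio identity for stopped sequences (Wald, 1947; Glynn and Iglehart, 1989). The first-step argument of Appendix A is a standard device in importance sampling for Markov processes (see, for example, Awad et al., 2013).

Like the original theorems, our results concern a program with one rejection loop. We do not address the conjecture of Naderiparizi et al. about programs with arbitrary control flow and nested loops.

## A PROOFS

### A.1 Proof of Theorem 1

*Proof.* Fix $x$ and let $m=\mathbb E[w_{\mathrm{IC}}^2\mid x]\in[0,\infty]$. If the first draw is accepted, then $w_{\mathrm{IC}}=u(x,z^1)$. If it is rejected, then $w_{\mathrm{IC}}=w^1w'$, where $w'$ is the naive weight computed from $z^2,z^3,\dots$. Given $x$, the weight $w'$ is independent of $z^1$ and has the same law as $w_{\mathrm{IC}}$. Therefore

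$$
m=d+S(x)\,m,\qquad\text{where}\quad d=\int c(x,z)\,u(x,z)^2\,q(z|x,y)\,dz .
$$

We have $d>0$ for almost every $x\sim q(x|y)$, because absolute continuity and (1) give

$$
\int c(x,z)\,u(x,z)\,q(z|x,y)\,dz=\frac{p(x,y)\,p(A|x,y)}{q(x|y)}>0 .
$$

Here $p(x,y)>0$ because the conditional density $p(z|x,y)=p(x,y,z)/p(x,y)$ is assumed to exist.

If $S(x)\ge1$, then $m\ge d+m$, which forces $m=\infty$. This happens with positive probability, so $\mathbb E[w_{\mathrm{IC}}^2]=\infty$. $\square$
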